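# Minimax estimation of large covariance matrices with smooth banded Cholesky factors

Claude

*Autonomous unpublished manuscript*

## SUMMARY

A longitudinal covariance matrix can be estimated by smoothing the subdiagonals of its modified Cholesky factor. Error bounds for the smoothed coefficients do not carry over to the matrix when its eigenvalues are unbounded, as happens under unit-root or explosive growth. We find the minimax risk under Stein's loss with no upper bound on the eigenvalues. The data are $n$ independent zero-mean normal vectors of length $m$. The factor has a fixed number $d$ of subdiagonals, and these and the log innovation variances have $\beta$ bounded derivatives in rescaled time. There are three regimes. For $n\le d$ the risk has order $m$. With one more subject it falls to $m^{d/(\beta+d)+o(1)}$, and it stays there until $n$ is about $m^{\beta/(\beta+d)}$. Thereafter it has order $m/n$, as it would without smoothing. The upper bound combines a risk inequality for individual matrices, in which an arbitrarily large eigenvalue has only polylogarithmic cost, with a bound on the number of large eigenvalues that a smooth factor can produce.

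*Some key words:* Antedependence; Cholesky decomposition; Explosive autoregression; Longitudinal data; Minimax risk; Stein's loss.

## 1. INTRODUCTION

Regressing each of $m$ repeated measurements on the earlier ones factorises their covariance matrix as $T\Sigma T'=D$, with $T$ unit lower triangular and $D$ diagonal (Pourahmadi, 1999). Wu & Pourahmadi (2003) proposed keeping a few subdiagonals of $T$ and smoothing each over time. For $n$ subjects and coefficient functions with $\beta$ derivatives, they obtained the mean squared error $O\{(nm)^{-2\beta/(2\beta+1)}\}$ for each coefficient. They left open the consistency of the resulting covariance estimator, which they assessed by simulation under the loss of James & Stein (1961),
$$
L(\Sigma,\Phi)=\operatorname{tr}(\Sigma^{-1}\Phi)-\log\det(\Sigma^{-1}\Phi)-m .
$$
Adding their bound over the rows of $T$ suggests a risk of order
$$
m(nm)^{-2\beta/(2\beta+1)},\tag{1}
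$$
compared with $m/n$ for banding alone. This suggestion treats the eigenvalues of $\Sigma$ as bounded, whereas their conditions bound them only from below. Indeed, their second simulated example has lag-one coefficient $2(t/m)^2-1/2$, so its largest eigenvalue is exponential in $m$.

Later theory does not cover this situation. Bickel & Levina (2008) and Liu & Ren (2020) studied bandable Cholesky factors under two-sided eigenvalue bounds. Verzelen (2010) obtained Kullback–Leibler risk bounds for banded and sparse factors, without using smoothness over time. For a single series, Moulines et al. (2005) found minimax rates for smooth autoregressive coefficients under uniform stability, and Ding & Zhou (2020) estimated precision matrices under local stationarity. Andrews & Li (2024) allowed a time-varying coefficient to reach unity, their aim being inference about that coefficient. Tu et al. (2022) showed that replication can replace stability in linear systems with constant coefficients. We know of no minimax theory for the covariance matrix that uses smoothness and dispenses with stability.

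We give such a theory for normal data and a fixed number $d$ of subdiagonals, under Conditions 1–3 below. Put
$$
\alpha=d/(\beta+d).
$$
For large $m$, the minimax risk $R(n,m)$ satisfies
$$
\begin{aligned}
R(n,m)&\asymp m &&(n\le d),\\
R(n,m)&=m^{\alpha+o(1)} &&(d<n\le m^{1-\alpha}\log m),\\
R(n,m)&\asymp m/n &&(n\ge m^{1-\alpha}\log m).
\end{aligned}\tag{2}
$$
Thus (1) is not the minimax rate. In the worst case one gains from smoothness or from replication, but the gains do not multiply. With two subdiagonals and two derivatives, for instance, three subjects give the same exponent as $m^{1/2}$ subjects, while two subjects do no better in order than ignoring the data.

Particular matrices can be much easier. Let $\lambda_1\ge\dots\ge\lambda_m$ be the eigenvalues of $\Sigma$. For $n>d$ we construct one estimator whose risk at every $\Sigma$ in the class is, up to logarithmic factors, at most
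$$
\min_{1\le h\le m}\Big[\frac m{nh}+\sum_{k=1}^m\min\{1,\lambda_k(h/m)^{2\beta}\}\Big].\tag{3}
$$
This is a variance–bias trade-off in the bandwidth $h$, with the bias capped separately in each eigendirection. To pass from (3) to (2), we prove that $\lambda_k\le C(m/k)^{2d}$ for all but $m^{\alpha+o(1)}$ values of $k$, however unstable the autoregression may be.

Section 2 describes the model and the loss. The estimator and the bound (3) are in § 3, and the eigenvalue bound is in § 4. Section 5 gives the lower bounds and completes the proof of (2).

## 2. COVARIANCES, REGRESSIONS AND STEIN'S LOSS

### 2·1. *The model*

Fix integers $d,\beta\ge1$ and a number $B\ge2^{d+1}$, and let $m\ge2$.

*Condition* 1. We observe $n$ independent copies of $y=(y_1,\dots,y_m)'\sim N(0,\Sigma)$.

*Condition* 2. With $x_t=(y_{t-1},\dots,y_{t-d})'$ and $y_s=0$ for $s\le0$,
$$
y_t=\phi_t'x_t+\sigma_t\varepsilon_t\quad(t=1,\dots,m),
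$$
where the $\varepsilon_t$ are independent standard normal variables.

*Condition* 3. We have $\log\sigma_t=f_0(t/m)$ and $\phi_t=\{f_1(t/m),\dots,f_d(t/m)\}'$, where the derivatives of orders $0,\dots,\beta$ of each $f_j$ are continuous and bounded in absolute value by $B$ on $[0,1]$.

As in Wu & Pourahmadi (2003), the functions may depend on $m$; our $\beta$ is their $p+1$. Let $\Theta$ be the set of sequences $\theta=(\phi_t,\sigma_t)_{t\le m}$ allowed by Condition 3, and define
$$
R(n,m)=\inf_{\hat\Sigma}\sup_{\theta\in\Theta}E\,L(\Sigma_\theta,\hat\Sigma),
$$
the infimum being over all positive definite estimators.

We write $|\cdot|$ for the Euclidean norm and $\preceq$ for the semidefinite order. Positive constants $c,C$ depend only on $d,\beta,B$, and on $\epsilon$ when it appears. The precision matrix $\Omega=\Sigma^{-1}=T'D^{-1}T$ satisfies $\Omega\preceq CI$, so Wu & Pourahmadi's lower bound on the eigenvalues holds. Since $|\log\det\Sigma|\le Cm$, we also have
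$$
L(\Sigma,I)\le Cm.\tag{4}
$$

Define the $d\times m$ matrix $J_t$ by $x_t=J_ty$, and let $\Gamma_t=J_t\Sigma J_t'$. Let $Y_t$ be the vector of the $n$ responses at time $t$, let $X_t$ be the $n\times d$ matrix of their lags, and put $G_t=X_t'X_t$. Let $\Pi_t$ project onto the column space of $X_t$, which almost surely has dimension $d_t=\min(d,t-1)$ when $n>d$.

### 2·2. *Regression form of the loss*

For any positive definite $\Phi$, let $\hat y_t$ and $s_t^2$ be the one-step predictor and innovation variance under $N(0,\Phi)$. With $\psi(x)=x-1-\log x$, expanding the trace and determinant row by row gives
$$
L(\Sigma_\theta,\Phi)=\sum_t\{\psi(s_t^2/\sigma_t^2)+\sigma_t^{-2}E_\Phi(\hat y_t-\phi_t'x_t)^2\}.\tag{5}
$$
For $|w|\le4B$ we have $\psi(xe^w)\le C\{\psi(x)+w^2\}$. Hence, for $\theta,\tilde\theta\in\Theta$ and $e_t=\tilde\phi_t-\phi_t$,
$$
L(\Sigma_{\tilde\theta},\Phi)\le C\Big\{L(\Sigma_\theta,\Phi)+\sum_te_t'J_t\Phi J_t'e_t+\sum_t(\log\tilde\sigma_t-\log\sigma_t)^2\Big\}.\tag{6}
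$$
Also, if $\Lambda\succeq0$ and $\Phi=(\Omega+\Lambda)^{-1}$, then
$$
L(\Sigma,\Phi)+\operatorname{tr}(\Lambda\Phi)=\log\det(I+\Sigma\Lambda).\tag{7}
$$

### 2·3. *The unsmoothed estimator*

Let $n>d$ and $\mathrm{RSS}_t=|(I-\Pi_t)Y_t|^2$. Given the past, $\mathrm{RSS}_t/\sigma_t^2\sim\chi^2_{n-d_t}$, so these variables are independent.

The least-squares coefficients and the variances $\mathrm{RSS}_t/n$ define the usual antedependence estimator (Gabriel, 1962). By the normal equations and induction on $t$, it agrees with the sample second-moment matrix at all positions $(s,t)$ with $|s-t|\le d$. Since $\Omega$ vanishes elsewhere, the trace term in its loss has mean $m$. Its risk is therefore
$$
-\sum_tE\log(\chi^2_{n-d_t}/n)\le Cm/n.\tag{8}
$$

## 3. A DAMPED NONPARAMETRIC ESTIMATOR

### 3·1. *Preamble*

In (6), coefficient errors are weighted by the fitted covariance matrix. An estimator that reproduces a very large eigenvalue therefore magnifies its own errors. Identity (7) shows that damping the eigenvalue costs only a logarithm. The Bayes rule for this loss, which inverts the posterior mean of $\Omega$ (Yang & Berger, 1994), damps in just this way. We obtain the same effect uniformly over $\Theta$ by minimising the largest loss over a confidence set.

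Throughout this section $n>d$ and $\ell=\log(nm)$. For $h\in\{1,\dots,m\}$ put
$$
\tau=(h/m)^\beta,\qquad \Sigma^\tau=(\Omega+\tau^2I)^{-1},\qquad\Gamma^\tau_t=J_t\Sigma^\tau J_t',\qquad\nu=\tau^2\operatorname{tr}\Sigma^\tau .
$$
Then
$$
cm\tau^2\le\nu\le\sum_k\min(1,\tau^2\lambda_k).\tag{9}
$$

### 3·2. *Weights for smoothing along the subdiagonals*

For each $h$, divide $\{1,\dots,m\}$ into $\lceil m/h\rceil$ blocks of at most $h$ consecutive times. On a block $\mathcal I=\{t_1,\dots,t_2\}$, let $U_t=(1,u,\dots,u^{\beta-1})\otimes I_d$ with $u=(t-t_1)/h$. Taylor's theorem gives
$$
\phi_t=U_tb+r_t,\qquad|b|\le C,\qquad|r_t|\le C\tau\quad(t\in\mathcal I).\tag{10}
$$

The ideal weights involve the unknown $\Gamma_t^\tau$, but a short list contains an adequate substitute. Specifically, there is a fixed family $\mathcal K_{h,\mathcal I}$ of at most $m^C$ sequences, with values in $[1,m^C]$, such that for every $\theta\in\Theta$ some member $\kappa$ satisfies
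$$
c(1+\operatorname{tr}\Gamma_t^\tau)\le\kappa_t\le C(1+\operatorname{tr}\Gamma_t^\tau)\quad(t\in\mathcal I).\tag{11}
$$

To see this, let $\mathcal I^+=\{\max(1,t_1-d),\dots,t_2\}$. The inverse of the corresponding submatrix of $\Sigma^\tau$ is found by minimising $y'(\Omega+\tau^2I)y$ over the other coordinates. The earlier and later coordinates separate, and the resulting quadratic form is
$$
\sum_{t\in\mathcal I}\sigma_t^{-2}(y_t-\phi_t'x_t)^2+\tau^2\sum_{t\in\mathcal I^+}y_t^2+x_{t_1}'A_1x_{t_1}+x_{t_2+1}'A_2x_{t_2+1}.
$$
Here $0\preceq A_1,A_2\preceq CI$, as is seen by setting the other coordinates to zero.

Replace $\sigma_t$ by $1$ and $\phi_t$ by $U_tb$, and round $(b,A_1,A_2)$ to a $\tau^2$-net of its bounded range. Because of the second sum, the new form lies between constant multiples of the old one, and so the same is true of their inverses. The net has at most $m^C$ points. For each point, let $\kappa_t$ be one plus the sum of those diagonal entries of the inverse that correspond to $x_t$. This proves (11).

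### 3·3. *Definition of the estimator*

For each $h$, $\mathcal I$ and $\kappa\in\mathcal K_{h,\mathcal I}$, define
$$
W_t=n\kappa_t(n\kappa_tI+G_t)^{-1}G_t,\qquad M=I+\sum_{t\in\mathcal I}U_t'W_tU_t,
$$
$$
Z(\tilde\theta)=\sum_{t\in\mathcal I}n\kappa_tU_t'(n\kappa_tI+G_t)^{-1}X_t'(Y_t-X_t\tilde\phi_t).
$$
Let $\hat g^h_t$ be the blockwise least-squares fit, by polynomials of degree less than $\beta$, to $\frac12(\log\mathrm{RSS}_t-E\log\chi^2_{n-d_t})$. Let $\mathcal C$ consist of those $\tilde\theta\in\Theta$ for which, for all $t,h,\mathcal I,\kappa$,
$$
|\Pi_t(Y_t-X_t\tilde\phi_t)|^2\le C_0\ell,\tag{12}
$$
$$
Z(\tilde\theta)'M^{-1}Z(\tilde\theta)\le C_0\ell,\tag{13}
$$
$$
\sum_t(\log\tilde\sigma_t-\hat g_t^h)^2\le C_0\{\ell^2m/(nh)+m\tau^2\}.\tag{14}
$$

For a large enough constant $C_0$,
$$
\operatorname{pr}(\theta\notin\mathcal C)\le(nm)^{-10}.\tag{15}
$$
There are at most $m^C$ inequalities, so it suffices to check each with failure probability a large negative power of $nm$.

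For (12), this is a chi-squared tail bound.

For (14), the errors of the raw log standard deviations are independent and centred, with subexponential norm at most $Cn^{-1/2}$. By Bernstein's inequality, each of their $O(m/h)$ orthonormal polynomial coefficients is $O(\ell n^{-1/2})$ with the required probability. The total squared approximation error is $O(m\tau^2)$.

For (13), we use Theorem 1 of Abbasi-Yadkori et al. (2011) in the following form. Suppose that vectors $v_i$ are predictable, scalars $\zeta_i$ are conditionally centred normal with variance at most $\sigma^2$, and $V=I+\sum v_iv_i'$. Then, with probability at least $1-\delta$,
$$
\Big|V^{-1/2}\sum v_i\zeta_i\Big|^2\le\sigma^2\log(\delta^{-2}\det V).
$$
The vector $Z(\theta)$ is such a sum, with $V\preceq M$ and $\log\det M\le C\ell$. This proves (15).

Now let
$$
Q=\inf_\Phi\ \sup_{\tilde\theta\in\mathcal C}L(\Sigma_{\tilde\theta},\Phi),
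$$
where $\Phi$ ranges over positive definite matrices satisfying
$$
J_t\Phi J_t'\preceq m^2G_t\quad(t=1,\dots,m).\tag{16}
$$
If $\mathcal C$ is nonempty and $Q\le m$, let $\hat\Sigma$ be a measurable choice of $\Phi$ that attains $Q$ to within $1/n$. Otherwise let $\hat\Sigma=I$.

### 3·4. *A bound for the risk*

We first remove two unlikely events. If $\hat\Sigma\neq I$, compare $\theta$ with any member of $\mathcal C$, using (6), (12) and (16). Together with (4), this shows that in all cases
$$
L(\Sigma,\hat\Sigma)\le Cm^2\sum_t\{\ell+|\Pi_t(Y_t-X_t\phi_t)|^2\}.
$$
By (15) and the Cauchy–Schwarz inequality, the event $\theta\notin\mathcal C$ contributes at most $C/n$ to the risk. When $\theta\in\mathcal C$,
$$
L(\Sigma,\hat\Sigma)\le C\min(m,Q)+1/n.\tag{17}
$$

Let $\xi_t$ be the least number, not below one, for which $n\Gamma_t\preceq\xi_tG_t$. After standardisation, $G_t$ is a Wishart matrix of dimension $d_t$. The diagonal entries of its inverse are reciprocals of chi-squared variables with $n-d_t+1\ge2$ degrees of freedom. Hence $\operatorname{pr}(\xi_t>x)\le C/x$. For the event $\mathcal G=\{\max_t\xi_t\le nm^2\}$ it follows that
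$$
\operatorname{pr}(\mathcal G^c)\le C/(nm),\qquad E(\xi_t1_{\mathcal G})\le C\ell.\tag{18}
$$
By (17), the event $\mathcal G^c\cap\{\theta\in\mathcal C\}$ also contributes at most $C/n$.

Assume now that $\mathcal G$ occurs and $\theta\in\mathcal C$. Fix $h$, and on each block use a nonrandom $\kappa$ satisfying (11). Put
$$
\rho_{\mathcal I}=\ell+n\tau^2\sum_{t\in\mathcal I}\kappa_t .
$$
By (9) and (11),
$$
n^{-1}\sum_{\mathcal I}\rho_{\mathcal I}\le C\{\ell m/(nh)+\nu\}.\tag{19}
$$

For $\tilde\theta\in\mathcal C$, write $e_t=\tilde\phi_t-\phi_t=U_tb+r_t$ as in (10). Since $Z(\theta)-Z(\tilde\theta)=\sum U_t'W_te_t$,
$$
Mb=b+Z(\theta)-Z(\tilde\theta)-\sum_{t\in\mathcal I}U_t'W_tr_t .
$$
Now (13), the Cauchy–Schwarz inequality and $W_t\preceq n\kappa_tI$ give
$$
b'Mb\le C\Big(\ell+\sum r_t'W_tr_t\Big)\le C\rho_{\mathcal I}.
$$
Also $e_t'(I+G_t)e_t\le C\ell$ by (12). Thus $e_te_t'$ is bounded above by both
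$$
H_t=C(\rho_{\mathcal I}U_tM^{-1}U_t'+\tau^2I),\qquad K_t=C\ell(I+G_t)^{-1}.
$$
Because $e_t'(H_t^{-1}+K_t^{-1})e_t\le2$, it is also bounded above by $\Lambda_t=2(H_t^{-1}+K_t^{-1})^{-1}$.

Set $\Lambda=\sum_tJ_t'\Lambda_tJ_t$ and $\Phi=(\Omega+\Lambda)^{-1}$. This matrix does not depend on $\tilde\theta$, and it satisfies (16) on $\mathcal G$ because $\Phi\preceq\Sigma$. From (6), (7), (9) and (14),
$$
Q\le C\{\log\det(I+\Sigma\Lambda)+\ell^2m/(nh)+\nu\}.\tag{20}
$$

The two bounds on $\Lambda_t$ now play different roles. From $\Lambda_t\preceq2K_t$ we get $\operatorname{tr}(\Sigma\Lambda)\le C\ell m^3$. Since $\log(1+x)\le\{1+\log(1+x)\}x/(1+x)$,
$$
\log\det(I+\Sigma\Lambda)\le C\ell\operatorname{tr}\{\Lambda(\Omega+\Lambda)^{-1}\}.
$$
The last trace equals $m-\operatorname{tr}\{\Omega(\Omega+\Lambda)^{-1}\}$ and so is increasing in $\Lambda$. From $\Lambda_t\preceq2H_t$, we may replace $\Lambda$ there by $\tau^2I+2\sum J_t'H_tJ_t$. Consequently
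$$
\log\det(I+\Sigma\Lambda)\le C\ell\Big\{\nu+\sum_t\operatorname{tr}(H_t\Gamma_t^\tau)\Big\}
\le C\ell\Big\{\nu+\sum_{\mathcal I}\frac{\rho_{\mathcal I}}n\operatorname{tr}(M^{-1}V)\Big\}.\tag{21}
$$
Here, on each block, $V=V_0+\sum_{t\in\mathcal I}V_t$, with $V_0=I$ and $V_t=nU_t'\Gamma_t^\tau U_t$. These matrices are nonrandom.

It remains to compare $V$ with $M$. We have $n\Gamma_t^\tau\preceq Cn\kappa_tI$ and $n\Gamma_t^\tau\preceq\xi_tG_t$. Since
$$
v'W_tv=\min_{v_1+v_2=v}(n\kappa_t|v_1|^2+v_2'G_tv_2),
$$
it follows that $n\Gamma_t^\tau\preceq C\xi_tW_t$. With $\xi_0=1$ and sums over $\{0\}\cup\mathcal I$, we therefore have $M\succeq c\sum V_t/\xi_t$. The inequality
$$
(u'Vv)^2\le\Big(\sum u'V_tu/\xi_t\Big)\Big(\sum\xi_tv'V_tv\Big)
$$
then gives $VM^{-1}V\preceq C\sum\xi_tV_t$. By (18),
$$
E\{\operatorname{tr}(M^{-1}V)1_{\mathcal G}\}\le C\ell\sum\operatorname{tr}(V^{-1}V_t)=C\ell d\beta .
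$$
Combining this with (17) and (19)–(21), and recalling that $h$ was arbitrary, we have proved the following.

**THEOREM 1.** *Under Conditions* 1–3, *if $n>d$, the estimator of* § 3·3 *satisfies, for every $\theta\in\Theta$,*
$$
E\,L(\Sigma,\hat\Sigma)\le C\log^3(nm)\min_{h\in\{1,\dots,m\}}\Big[\frac m{nh}+\sum_{k=1}^m\min\{1,\lambda_k(h/m)^{2\beta}\}\Big].
$$

If the eigenvalues are bounded and $n\le m^{2\beta}$, this gives (1) up to the logarithmic factor. Each exceptional eigenvalue adds at most one inside the brackets. For example, when $y_t=2y_{t-1}+\varepsilon_t$ we have $\lambda_1\ge4^{m-1}$. However, $|Ty|\ge|y|$ whenever $y_m=0$, so $\lambda_2\le1$, and the explosion adds only $O\{\log^3(nm)\}$ to the bound.

## 4. THE EIGENVALUES GENERATED BY A SMOOTH CHOLESKY FACTOR

### 4·1. *Factorising a difference operator*

An autoregressive operator with constant coefficients is a product of first-order operators. With varying coefficients, factorising at each time is not accurate enough, because the factors do not commute and roots can collide. We show that an accurate factorisation exists after few cuts of the time axis. The proof uses division in the skew polynomial rings of Ore (1933). It borrows the ideas of root-by-root reduction from Turrittin (1955) and of cutting until coefficients are nearly constant from Fefferman (1983).

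Write $(Fu)(t)=u(t+1)$ and $\Delta=F-1$, and let functions act by multiplication. An interval is a set of consecutive integers, and $\|g\|$ is the supremum of $|g|$ over its convex hull. In this subsection all polynomials in $t$ have complex coefficients and degree at most $C$. For such polynomials on an interval of length $l\ge1$, rescaling and equivalence of norms give
$$
\|g(\cdot+1)\|\le C\|g\|,\qquad\|\Delta g\|\le C\|g\|/l.\tag{22}
$$
Moreover, $\Delta w=g$ has a polynomial solution with $\|w\|\le Cl\|g\|$.

**LEMMA 1.** *Fix $\epsilon,A>0$. Let $P=F^d+p_1F^{d-1}+\dots+p_d$ have polynomial coefficients bounded by $C$ on an interval of at most $m$ points. The interval can be divided into $O(m^\epsilon)$ intervals, on each of which the coefficients of $P$ are within $O(m^{-A})$ of those of a product $(F-a_1)\cdots(F-a_d)$. The $a_k$ are bounded polynomials. All constants, including their degrees, may depend on $\epsilon$ and $A$ but not on $m$.*

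*Proof.* On a single point we may take the $a_k$ to be constants, namely the roots of the characteristic polynomial there. We may therefore assume that $m$ is large. Since $\epsilon$ is arbitrary, it is enough to split off one right factor and then repeat the argument with the quotient, which is again monic with bounded polynomial coefficients.

Given a bounded polynomial $a$, put $\partial=F-a$ and expand $P=\sum_{j=0}^dq_j\partial^j$. The $q_j$ are bounded polynomials, $q_d=1$, and $q_0$ is the remainder on right division by $F-a$. We must make it $O(m^{-A})$. As operators, $\partial g=g(\cdot+1)\partial+a(\Delta g)$. Hence replacing $a$ by $a+z$ changes the remainder to
$$
r(z)=\sum_{j=0}^dq_jN_j(z),\qquad N_0=1,\quad N_{j+1}=zN_j(\cdot+1)+a\Delta N_j .\tag{23}
$$

We shall use an elementary dominance fact, with $d_*=(d+1)^2$. Given numbers $\omega_0,\dots,\omega_d\ge0$, not all zero, and given $s_0>0$ and $H>1$, there is an $s\in[s_0,s_0H^{d_*}]$ at which one of the terms $\omega_js^j$ is at least $H$ times each of the others. Indeed, each pair of terms excludes a set of values of $\log s$ of length at most $2\log H$.

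Take a small $\epsilon'>0$, and put $\eta=m^{-\epsilon'}$, $K=\lceil A/\epsilon'\rceil$ and $\gamma=\epsilon'/K$. Starting from $a=0$, we perform at most $K$ rounds, stopping if $q_0$ vanishes identically.

At the start of a round, let $\mathcal Z\subset\mathbb C$ consist of the zeros of the nonzero polynomials among $a,q_0,\dots,q_d$, together with the branch points of the equation
$$
\sum_jq_j(t)z^j=0.\tag{24}
$$
Branch points are zeros of the discriminant of the square-free part of (24), so $\mathcal Z$ has at most $C$ elements. Group the times according to their dyadic distance from the real parts of these elements, and subdivide each group. This gives $O(m^\gamma\log m)$ intervals, each either a single point or of length $l$ with centre $t_0$ at distance at least $m^\gamma l$ from $\mathcal Z$. Cut those with $l<1/\eta$ into single points.

Consider a remaining interval. On the disc $|t-t_0|\le cm^\gamma l$, the moduli of $a$ and the $q_j$ stay within a factor two of their values at $t_0$. Let $\rho$ be the least modulus of a root of (24) at $t_0$. Then $0<\rho\le C$, and expressing the coefficients in terms of the roots gives
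$$
|q_j(t_0)|\rho^j\le2^d|q_0(t_0)|.\tag{25}
$$

*Case* 1: $|a(t_0)|/l\le\eta\rho$. A root of modulus $\rho$ extends holomorphically over the disc. By the dominance fact with $H=8d$, there is a circle of radius between $2\rho$ and $C\rho$ on which (24) has no solution for any $t$ in the disc. The chosen root is therefore bounded by $C\rho$.

Let $z$ be its Taylor polynomial of degree $K$ at $t_0$. On our interval the Taylor error is $O(\eta\rho)$. By (22), $\|\Delta g\|\le C\eta\|g\|$ and $\|a\Delta g\|\le C\eta\rho\|g\|$. Induction in (23) gives $N_j(z)=z^j+O(\eta\rho^j)$, and then (25) gives $\|r(z)\|\le C\eta|q_0(t_0)|$. Replace $a$ by $a+z$ and begin another round on this interval. If all $K$ rounds are of this kind, the remainder is $O(\eta^K)=O(m^{-A})$.

*Case* 2: $|a(t_0)|/l>\eta\rho$. Here we finish without another round. Apply the dominance fact with $s_0=|a(t_0)|/(\eta l)>\rho$ and $H=1/\eta$. We obtain $s$ and $k$ such that
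$$
|q_j(t_0)|s^j\le\eta|q_k(t_0)|s^k\quad(j\ne k).\tag{26}
$$
Since a root has modulus less than $s$, we have $k\ge1$.

Put $l'=|a(t_0)|/s$, so that $\eta^{d_*+1}l\le l'\le\eta l$. If $l'<4$, cut the interval into single points. Otherwise cut it into pieces with lengths comparable to $l'$. Either way there are $O(\eta^{-d_*-1})$ pieces. On a piece of the second kind, $a$ and $q_k$ equal constants $a_*$ and $q_*$ up to relative error $O(\eta)$, and $\|a\Delta g\|\le Cs\|g\|$.

For $j\ge1$, the part of $N_j(z)$ that is linear in $z$ is $(a\Delta)^{j-1}z$. Its part of degree $i$ comes from an $i$-linear map of norm at most $Cs^{j-i}$. Hence, when $\|z\|,\|w\|\le C\eta s$, (26) gives
$$
r(z+w)-r(z)=q_*(a_*\Delta)^{k-1}w+O(\eta|q_*|s^{k-1}\|w\|).
$$
By $k-1$ summations, the equation $q_*(a_*\Delta)^{k-1}w=-r(z)$ has a polynomial solution with
$$
\|w\|\le C\|r(z)\|/(|q_*|s^{k-1}).
$$
For this solution, $\|r(z+w)\|\le C\eta\|r(z)\|$. Start at $z=0$, where $\|r(0)\|\le C\eta|q_*|s^k$ by (26), and make $K$ such corrections. All of them are $O(\eta s)$, and $s=|a(t_0)|/l'\le C$. The final remainder is $O(m^{-A})$.

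The number of operations on each piece is bounded, so all degrees and norms remain bounded. The total number of pieces is
$$
O\{(m^\gamma\log m)^K\eta^{-d_*-1}\}=O(\eta^{-d_*-3}).
$$
Taking $\epsilon'$ small completes the proof. $\square$

### 4·2. *Counting large eigenvalues*

Consider first $F-a$ on an interval of $l$ points, where $a$ is a polynomial of bounded degree, and let $0<s\le1$. Since $|a|^2-1$ is a real polynomial, the interval splits into $O(1+ls)$ parts of at most $\lceil1/s\rceil$ points, on each of which either $|a|\le1$ throughout or $|a|\ge1$ throughout.

Require $u$ to vanish at the first point of each part and at the point following its last. Solve $(F-a)u=v$ forwards where $|a|\le1$ and backwards where $|a|\ge1$. In both cases $|u(t)|$ is at most the sum of $|v|$ over the part. Thus $O(1+ls)$ linear constraints ensure that
$$
|(F-a)u|\ge(s/2)|u|.\tag{27}
$$

Now take blocks of length $h=\lceil m^{1-\alpha}\rceil$, for which
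$$
\tau=(h/m)^\beta\le Ch^{-d}.\tag{28}
$$
With $u(t)=y_{t-d}$, the expression $(Ty)_t=y_t-\phi_t'x_t$ is a monic difference operator of order $d$ applied to $u$. On each block, approximate its coefficients by (10) and apply Lemma 1 with $A=d+1$. Altogether there are $O(m^{\alpha+\epsilon})$ pieces.

On each piece, apply (27) to the $d$ factors in turn, each on the range of indices where it is needed. All the constraints are linear in $y$. The norm of $Ty$ on the piece is then at least
$$
(s/2)^d-C\tau-Cm^{-d-1}
$$
times the norm of the coordinates of $y$ that enter there. By (28), if $C/h\le s\le1$, summing squares over the pieces gives
$$
y'\Omega y\ge cs^{2d}|y|^2
$$
on a real subspace of codimension at most $C_1(m^{\alpha+\epsilon}+ms)$, where $C_1\ge1$. For $k\ge Cm^{\alpha+\epsilon}$, the choice $s=k/(3C_1m)$ is allowed and makes the codimension less than $k$. The Courant–Fischer principle now gives the next result.

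**THEOREM 2.** *Under Conditions* 2 *and* 3, *for every $\epsilon>0$ there is a constant $C$ such that*
$$
\lambda_k\le C(m/k)^{2d}\qquad(Cm^{\alpha+\epsilon}\le k\le m).
$$

For the same $h$, (28) gives $\tau^2m^{2d}\le Cm^{2d\alpha}$. Therefore
$$
\frac m{nh}+\sum_k\min(1,\tau^2\lambda_k)\le Cm^{\alpha+\epsilon}+Cm^{2d\alpha}\sum_{k\ge m^\alpha}k^{-2d}\le Cm^{\alpha+\epsilon}.\tag{29}
$$

## 5. MINIMAX RESULTS

### 5·1. *At most $d$ subjects*

Throughout this section $m$ is large. Both lower bounds use the following observation. Any numbers $|\eta_t|\le m^{-\beta-1}$ are the values at $t/m$ of a sum of disjoint smooth bumps whose derivatives up to order $\beta$ are $O(1/m)$. Smoothness therefore places no restriction on such small perturbations. When the responses are large, the perturbations act as incidental parameters in the sense of Neyman & Scott (1948).

For $n\le d$ it suffices to treat $n=d$. Let $\phi_t=(0,\dots,0,2)'+\eta_t$. Here $\eta_t=0$ for $t\le m/2$, and the later $\eta_t$ are independent $N(0,\omega^2I_d)$ with $\omega=m^{-\beta-2}$. We compare two hypotheses. Under the first, $f_0=0$. Under the second, $f_0$ is a fixed function allowed by Condition 3 that is zero on $[0,1/2]$ and a positive constant on $[3/4,1]$.

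After integration over the $\eta_t$, the conditional law of $Y_t$ given the past, for $t>m/2$, is
$$
N(2Y_{t-d},\ \sigma_t^2I+\omega^2X_tX_t').\tag{30}
$$
Let $\varsigma_t$ be the least singular value of the square matrix $X_t$. At the first time after $m/2$, its entries are independent centred normal variables with exponentially large variances. Thus $\varsigma_t\ge e^{cm}$ at that time, with probability tending to one.

The companion matrix of $(0,\dots,0,2)$ has all singular values at least one. Hence
$$
\varsigma_{t+1}\ge(1-|\eta_t|)\varsigma_t-|Y_t-X_t\phi_t|.
$$
It follows that, under either hypothesis and with probability tending to one, $\varsigma_t\ge m/\omega$ for all $t>m/2$.

While this inequality holds, the Kullback–Leibler divergence between the two versions of (30) is $O(m^{-4})$. Stop at its first failure, and apply the chain rule and Pinsker's inequality. The two mixture laws are then at total variation distance $o(1)$. Conditioning the priors on $\max|\eta_t|\le m^{-\beta-1}$ changes this distance by $o(1)$ and places their supports in $\Theta$.

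By (5), $L(\Sigma,\Phi)\ge\sum\psi(s_t^2/\sigma_t^2)$. For every $\Phi$, these lower bounds for the two hypotheses add to at least $cm$. Therefore
$$
R(n,m)\ge cm\quad(n\le d).\tag{31}
$$

### 5·2. *Repeated bursts of growth*

Now let $n$ be arbitrary and $\sigma_t=1$. We construct a process that grows and collapses many times. A $d$-fold root is used because a change $\delta$ in one coefficient moves it by about $\delta^{1/d}$.

For a small constant $c_1$, put
$$
a=c_1\Big(\frac{\log m}m\Big)^{1-\alpha},\qquad\delta=(e^3da)^d,\qquad w=\Big\lceil\frac{(\beta+d+2)\log m}a\Big\rceil .
$$
Let $S$ be the lag matrix, $(Sy)_t=y_{t-1}$, and take
$$
T=\{I-(1-a)S\}^d-\operatorname{diag}(\delta_t+\eta_t)S .
$$

Divide time into $N$ blocks of length $(K_0+4)w$, where $K_0$ is a large fixed integer. Then
$$
N\asymp(m/\log m)^\alpha,\qquad Nw\asymp m.
$$
Each block has a quiet part of length $K_0w$, where $\delta_t=0$, followed by an active part of length $4w$. At position $i$ of the active part let $\delta_t=\delta\chi(i/w)$. Here $\chi$ is a fixed smooth function with values in $[0,1]$, supported in $(0,4)$ and equal to one on $[1,3]$. Any leftover times are quiet. The derivatives of orders up to $\beta$ in rescaled time are at most $C\delta(m/w)^\beta\le Cc_1^{d+\beta}$, so Condition 3 holds with room to spare when $\eta=0$.

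The Neumann series shows that each entry of $T^{-1}$ is a polynomial in the $\delta_t+\eta_t$, with nonnegative coefficients and degree less than $m$. When these variables all equal $\delta$, the response $g_k$ at lag $k$ has generating function $[\{1-(1-a)z\}^d-\delta z]^{-1}$, and
$$
e^{ak-3}\le g_k\le m^de^{Cak}.\tag{32}
$$
For the upper bound, evaluate the generating function at $z=1-2\delta^{1/d}$, where it is at most $1/\delta\le m^d$. For the lower bound, keep the term of degree $j=\lfloor ak\rfloor$ in $\delta$. It is at least
$$
\delta^j(1-a)^k\binom{k+(d-1)j}{dj}\ge\delta^je^{-2ak}(da)^{-dj}\ge e^{ak-3}.
$$

Let $v_t$ be the variance of $y_t$ when $\eta=0$, and let $v_t^\circ$ be the part due to innovations in the same block. We claim that
$$
v_t\le v_t^\circ+1\le2v_t^\circ\tag{33}
$$
on the active parts. A vector of $d$ starting values acts as an input of comparable size in the next $d$ equations. A quiet part therefore multiplies its size by at most $Cm^de^{-aK_0w}\le Cm^{d-K_0}$. By (32) and monotonicity, any initial stretch of an active part multiplies it by at most $m^{C_2}$. Likewise $v_t^\circ\le m^{C_3}$. The constants $C_2,C_3$ do not depend on $K_0$.

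For large $K_0$, induction over blocks now shows that the starting values have variance at most $2m^{C_3}$ and contribute variance at most one during the active part. Since $v_t^\circ\ge1$, this proves (33).

Call the positions $2w<i\le3w$ of each active part *marked*. At a marked time, (32) gives $v_{t-1}\ge m^{2(\beta+d+1)}$. Give the marked times independent perturbations
$$
\eta_t=\pm(36nv_{t-1})^{-1/2},
$$
with equally likely signs, and let $\eta_t=0$ elsewhere. Then $|\eta_t|\le\min(m^{-\beta-1},\delta/m)$, so the prior is supported in $\Theta$.

At marked times $\delta_t=\delta$. By the polynomial property of $T^{-1}$, its entries therefore lie between $1/4$ and $3$ times their values at $\eta=0$, for every $\eta$ in the convex hull of the support.

The likelihood factorises over $t$, so the signs are independent given the data. Write the posterior variance of $\eta_t$ as $\eta_t^2\pi_t$, where $0\le\pi_t\le1$. Changing one sign produces Kullback–Leibler divergence
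$$
2n\eta_t^2E(y_{t-1}^2)\le1/2 .
$$
By Pinsker's inequality and convexity, the Bayes error for that sign is at least $1/4$. If $p$ is its posterior probability of being positive, then $\pi_t=4p(1-p)\ge2\min(p,1-p)$. Hence $E\pi_t\ge1/2$.

Let $\bar T$ be the posterior mean of $T$. Then
$$
E(\Omega\mid\text{data})=\bar T'\bar T+\Lambda,
$$
where $\Lambda$ is diagonal with $\eta_t^2\pi_t$ in position $t-1$. The posterior expected loss is minimised at $(\bar T'\bar T+\Lambda)^{-1}$. Since $\det T=\det\bar T=1$, its minimum is
$$
\log\det(I+\Lambda^{1/2}\bar\Sigma\Lambda^{1/2}),\qquad\bar\Sigma=(\bar T'\bar T)^{-1}.\tag{34}
$$

The matrix in (34) is the covariance of $\Lambda^{1/2}\bar T^{-1}\zeta+\zeta^*$, for independent standard normal vectors $\zeta,\zeta^*$. Its determinant is the product of the conditional covariance determinants of successive blocks. Conditioning also on the coordinates of $\zeta$ and $\zeta^*$ in earlier blocks can only decrease these. Using $\det(I+A)\ge1+\operatorname{tr}A$ for $A\succeq0$, the bounds on $\bar T^{-1}$, and (33), we find that (34) is at least
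$$
\sum_{\text{blocks}}\log\Big(1+\frac cn\sum_{t\text{ marked}}\pi_t\Big).
$$
Each block has $w$ marked times, and $\log(1+xu)\ge u\log(1+x)$ for $0\le u\le1$. Taking expectations gives
$$
R(n,m)\ge\tfrac12N\log(1+cw/n)\ge c\min\{(m/\log m)^\alpha,\ m/n\}.\tag{35}
$$

### 5·3. *The minimax risk*

For $n\le d$, the bounds (4) and (31) match. For $n>d$, one upper bound is (8). The other follows from Theorem 1, applied to $d+1$ of the subjects, and (29); the logarithms are absorbed by decreasing $\epsilon$. Together with (35), these establish our main result.

**THEOREM 3.** *Assume Conditions* 1–3, *with $d,\beta$ and $B\ge2^{d+1}$ fixed, and let $\alpha=d/(\beta+d)$. For every $\epsilon>0$ and all sufficiently large $m$, uniformly in $n$,*
$$
cm\le R(n,m)\le Cm\qquad(n\le d),
$$
$$
c\min\Big\{\Big(\frac m{\log m}\Big)^\alpha,\frac mn\Big\}\le R(n,m)\le C\min\Big(m^{\alpha+\epsilon},\frac mn\Big)\qquad(n>d).
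$$

This settles when uniform consistency is possible in the class as $m\to\infty$. The risk per measurement, $R(n,m)/m$, tends to zero if and only if $n>d$ for all large $m$. The total risk tends to zero if and only if $n/m\to\infty$, however many derivatives are assumed.

The order of the arguments in the loss matters. Under the reversed loss $L(\hat\Sigma,\Sigma)$, the prior of § 5·2 gives minimum posterior loss $\log\det E(\Sigma\mid\text{data})$. The matrix here is the covariance of an autoregression with independent random coefficients. Its linear innovation variances are at least $1+c\pi_t/n$ at marked times and equal to one elsewhere. The minimax risk for that loss is therefore at least $cm/n$ for every $n$, so it has no counterpart of the middle regime in (2).

Some questions remain. We have not determined the factor $m^{o(1)}$ in the middle regime, or treated an order $d$ that grows with $m$. The estimator of § 3·3 needs no bandwidth and no knowledge of the eigenvalues, but it uses $d$, $\beta$ and $B$, and we have no efficient algorithm for computing it.

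## REFERENCES

ABBASI-YADKORI, Y., PÁL, D. & SZEPESVÁRI, C. (2011). Improved algorithms for linear stochastic bandits. *Adv. Neural Info. Proces. Syst.* **24**, 2312–20.

ANDREWS, D. W. K. & LI, M. (2024). Inference in a stationary/nonstationary autoregressive time-varying-parameter model. arXiv:2411.00358.

BICKEL, P. J. & LEVINA, E. (2008). Regularized estimation of large covariance matrices. *Ann. Statist.* **36**, 199–227.

DING, X. & ZHOU, Z. (2020). Estimation and inference for precision matrices of nonstationary time series. *Ann. Statist.* **48**, 2455–77.

FEFFERMAN, C. L. (1983). The uncertainty principle. *Bull. Am. Math. Soc.* **9**, 129–206.

GABRIEL, K. R. (1962). Ante-dependence analysis of an ordered set of variables. *Ann. Math. Statist.* **33**, 201–12.

JAMES, W. & STEIN, C. (1961). Estimation with quadratic loss. In *Proc. 4th Berkeley Symp. Math. Statist. Prob.* **1**, Ed. J. Neyman, pp. 361–79. Berkeley: University of California Press.

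LIU, Y. & REN, Z. (2020). Minimax estimation of large precision matrices with bandable Cholesky factor. *Ann. Statist.* **48**, 2428–54.

MOULINES, E., PRIOURET, P. & ROUEFF, F. (2005). On recursive estimation for time varying autoregressive processes. *Ann. Statist.* **33**, 2610–54.

NEYMAN, J. & SCOTT, E. L. (1948). Consistent estimates based on partially consistent observations. *Econometrica* **16**, 1–32.

ORE, O. (1933). Theory of non-commutative polynomials. *Ann. Math.* **34**, 480–508.

POURAHMADI, M. (1999). Joint mean-covariance models with applications to longitudinal data: Unconstrained parameterisation. *Biometrika* **86**, 677–90.

TU, S., FROSTIG, R. & SOLTANOLKOTABI, M. (2022). Learning from many trajectories. arXiv:2203.17193.

TURRITTIN, H. L. (1955). Convergent solutions of ordinary linear homogeneous differential equations in the neighborhood of an irregular singular point. *Acta Math.* **93**, 27–66.

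VERZELEN, N. (2010). Adaptive estimation of covariance matrices via Cholesky decomposition. *Electron. J. Statist.* **4**, 1113–50.

WU, W. B. & POURAHMADI, M. (2003). Nonparametric estimation of large covariance matrices of longitudinal data. *Biometrika* **90**, 831–44.

YANG, R. & BERGER, J. O. (1994). Estimation of a covariance matrix using the reference prior. *Ann. Statist.* **22**, 1195–211.
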